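# Data Reconstruction: Sharp Width Thresholds for Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction attacks recover training data by inverting the KKT conditions of a trained network. For two-layer networks with activation $t^\alpha$, $\alpha\ge3$, Shen, Wang, Qian and Lei (2026) proved that the active samples are identifiable. In dimension $d$, their hypotheses require at least $\binom{d+\alpha-2}{\alpha-1}$ distinct neuron directions and exactly $d$ active samples. We determine the threshold for almost every dataset. At every KKT point with $r\le d$ active samples, the number of ways to explain the network by at most $r$ samples is infinite with fewer than $r$ neuron directions, finite with $r$, and one with $r+1$ or more. Under a regularity condition, the threshold remains $r(1+O(1/d))$ for $r$ up to order $d^{\alpha-1}$, which is the largest possible order. The proofs assume no randomness in the neurons.

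## 1 Introduction

The parameters of a trained neural network can reveal the examples used to train it. One explanation is implicit bias: gradient flow on a homogeneous classifier converges in direction to a KKT point of a maximum-margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Haim et al. (2022) treated the samples in these KKT equations as unknowns and recovered training images by solving for them.

Shen et al. (2026) justified this approach for two-layer networks with activation $t^\alpha$. They recover an order-$\alpha$ moment tensor of the data by interpolation and then decompose it. Interpolation ignores the low rank of the tensor, so it needs $\Theta(d^{\alpha-1})$ neurons to recover $d$ samples. This leaves two questions.

*Question 1. Width: How many neurons are needed to determine $r$ active samples?*

Counting parameters suggests about $r$. The difficulty is that the neurons are eigenvectors of the unknown tensor, so they cannot be treated as independent measurements of it. We show that the count is nevertheless correct, whichever eigenvectors the network uses.

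*Question 2. Sample size: Can the number of identifiable samples exceed the dimension?*

We show that it can reach order $d^{\alpha-1}$, still with asymptotically one neuron per sample.

Our contributions are the following.

- For almost every dataset and every KKT point with $r\le d$ active samples, $r+1$ neuron directions determine the active samples, their labels and their multipliers, up to unavoidable symmetries (Theorem 4.2).
- Among regular solutions, $r(1+O(1/d))$ directions suffice for $r$ up to order $d^{\alpha-1}$ (Theorem 4.3).
- These bounds are sharp. Fewer than $r$ directions never suffice, the order $d^{\alpha-1}$ cannot be raised, and for even $\alpha$ the bound $r+1$ cannot be lowered (Propositions 4.1 and 4.5).

## 2 Related Work

**Dataset reconstruction.** Buzaglo et al. (2023) extended the attack of Haim et al. (2022) to multiclass problems and weight decay. Loo et al. (2024) proved recovery at infinite width in the neural tangent regime. Iurada et al. (2025) and Tansley et al. (2026) studied random feature models at finite width. Refael et al. (2025) showed that the KKT equations of ReLU networks can have many solutions when no prior is available.

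**Identifiability with trained features.** The closest work is Shen et al. (2026), whose moment tensor and contraction map we use. Tansley and Cartis (2026) treat a class of non-polynomial activations, with weight decay towards a known random reference. They prove uniqueness among $n$-sample datasets at width $m>n(d+2)$, using the fact that the trained weights have a density. They also show that no such density exists when the reference is zero, as it is for the margin problem. In that case they obtain non-uniqueness from a count of distinct neurons and a rank condition. Proposition 4.1 uses the same count.

**Tensors and algebraic methods.** A point of a variety $V$ is determined by $\dim V+1$ generic measurements from a nondegenerate irreducible family (Gesmundo et al., 2025). This does not apply here, because our measurements depend on the unknown point. Cartwright and Sturmfels (2013) counted tensor eigenvectors, and Robeva (2016) described those of orthogonally decomposable tensors. We compute a monodromy group by the method of Harris (1979). The idea of proving global uniqueness by comparing tangent spaces at a generic point comes from rigidity theory (Connelly, 2005) and from the study of secant varieties (Chiantini and Ciliberto, 2002).

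## 3 Problem Setup

**Setup.** Fix $\alpha\ge3$ and put $k=\alpha-1$. The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, and the network is
$$\Phi(\theta;x)=\sum_{j=1}^m a_j(W_j^\top x)^\alpha,\qquad \theta=(a,W).$$
Let $\theta$ be a KKT point of
$$\min_\theta\tfrac12\|\theta\|^2\quad\text{subject to}\quad y_i\Phi(\theta;x_i)\ge1\ \ (i\in[n]),$$
with multipliers $\lambda_i\ge0$. Write $S=\{i:\lambda_i>0\}$, $r=|S|$ and $b_i=\lambda_iy_i$, and define
$$\mathcal T=\sum_{i\in S}b_ix_i^{\otimes\alpha},\qquad f(w)=\sum_{i\in S}b_i(x_i^\top w)^kx_i .$$
Stationarity and complementary slackness read
$$W_j=\alpha a_jf(W_j),\qquad a_j=W_j^\top f(W_j)\qquad(j\in[m]),\tag{1}$$
$$y_i\Phi(\theta;x_i)=1\qquad(i\in S).\tag{2}$$

**Explanations.** An *explanation* of $\theta$ is a list of triples $(x_i',y_i',\lambda_i')\in\mathbb R^d\times\{\pm1\}\times\mathbb R_{>0}$ satisfying (1) and (2), with $f$ formed from that list. Its *size* is the number of triples. The active samples form the *true explanation*.

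The equations do not change if we reorder the list or replace $(x,y,\lambda)$ by $(-x,(-1)^\alpha y,\lambda)$. We count explanations up to these symmetries. An explanation is *regular* if $I-\alpha a_jDf(W_j)$ is invertible for every $j$.

**Effective width and generic data.** The *effective width* $\mu$ is the number of distinct lines spanned by the nonzero $W_j$. A dataset is *generic* if the $nd$ coordinates of its inputs are algebraically independent over $\mathbb Q$. This holds with probability one whenever the inputs have a joint density. The labels are arbitrary.

**The interpolation condition.** Theorem 4.1 of Shen et al. (2026) recovers linearly independent unit-norm samples when the matrix $K=((W_j^\top W_l)^k)_{j,l}$ has rank $N=\binom{d+\alpha-2}{\alpha-1}$. This condition forces $\mu\ge N$. It also forces the neurons to span $\mathbb R^d$, since otherwise a nonzero form of degree $k$ vanishes on all of them. By (1) the neurons lie in the span of the active samples, so that recovery statement applies only when $r=d$.

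## 4 Identifiability of Two-Layer Networks

We first record when identifiability fails, and then prove matching positive results. Complete proofs are in Appendices A and B.

### 4.1 Narrow networks

**Proposition 4.1.** *Let $\theta$ be a KKT point of a generic dataset, with $r$ active samples and effective width $\mu$.*

1. *If $\mu<r$, the explanations of size $r$ form a set of dimension at least $(r-\mu)d$. If the true explanation is regular, so do the regular ones.*
2. *If the true explanation is regular and $rd>\binom{d+\alpha-1}{\alpha}$, there are infinitely many regular explanations of size $r$, whatever the width.*

### 4.2 At most $d$ active samples

**Theorem 4.2.** *Let $\alpha\ge3$. Let $\theta$ be any KKT point of a generic dataset, with $r\le d$ active samples and effective width $\mu$.*

1. *If $\mu<r$, then $\theta$ has infinitely many explanations of size $r$.*
2. *If $\mu\ge r$, then $\theta$ has finitely many explanations of size $r$ and none of smaller size.*
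3. *If $\mu\ge r+1$, the true explanation is the only one of size at most $r$.*

In the last case the active set is the unique smallest explanation, so neither $r$ nor the norms of the samples need to be known. For $r=d\ge2$ we have $N\ge r+1$, so the interpolation condition implies our width condition. For a cubic activation and $r=d=784$, the requirement falls from $307{,}720$ directions to $785$.

*Proof sketch.* *Step 1.* After rescaling, the neurons are fixed points of $f$. The margin equations imply that $\mathcal T$ is a generic tensor of rank $r$.

*Step 2.* Moving $\mathcal T$ around loops of complex rank-$r$ tensors permutes the lines of fixed points in every possible way. A rank condition verified for one choice of fixed points therefore holds generically for all choices.

*Step 3.* A second explanation must give rise to the same infinitesimal motions of the neurons as the true one. This yields a linear system for the differences between the inverse Jacobians of the two fixed-point equations. We show at one explicit configuration that this system has only the zero solution. Repeated differentiation then shows that the two tensors are equal.

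### 4.3 More than $d$ active samples

**Theorem 4.3.** *Let $\alpha\ge3$, and suppose that*
$$q:=\Big\lfloor\frac{d}{2\alpha^2}\Big\rfloor\ge3,\qquad d<r\le d+(q-2)q^{\alpha-2}.$$
*Put $h=\lceil(r-d)/(q-2)\rceil$. Let $\theta$ be a KKT point of a generic dataset, with $r$ active samples and effective width $\mu$, whose true explanation is regular.*

1. *If $\mu<r$, then $\theta$ has infinitely many regular explanations of size $r$.*
2. *If $\mu\ge r$, then $\theta$ has finitely many regular explanations of size $r$ and none of smaller size.*
3. *If $\mu\ge r+1+2h$, the true explanation is the only regular one of size at most $r$.*

For fixed $\alpha$ we have $r+1+2h=r(1+O(1/d))$. The range of $r$ has order $d^{\alpha-1}$, which matches Proposition 4.1(2). The proof follows the same steps, with a configuration built from sparse $0/1$ vectors.

### 4.4 Sharpness

The hypotheses above hold on sets of data of positive measure.

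**Proposition 4.4.** *Suppose that either $r\le d$ and $1\le\mu<2^r$, or $r$ is as in Theorem 4.3 and $r\le\mu<2^d$. Then, for some width, a nonempty open set of datasets has a KKT point with $r$ active samples, effective width $\mu$ and a regular true explanation. In the first case one can take $m=\mu$.*

At $\mu=r$, uniqueness can depend on whether the norms are known.

**Proposition 4.5.** *Let $2\le r\le d$ and $m=n=r$, with all labels $+1$. Every dataset close enough to $(e_1,\dots,e_r)$ has a KKT point with $r$ active samples and $\mu=r$. It is a strict local minimizer of the margin problem and has the following properties.*

1. *If $\alpha$ is even, it has at least two explanations of size $r$.*
2. *If the samples have unit norm, the true explanation is the only one with at most $r$ samples, all of unit norm.*

Finally, genericity cannot be dropped from Theorem 4.2. Appendix B gives an orthonormal dataset that is not identifiable although $\mu=2^{r-2}$.

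## 5 Discussion

For generic data, identifiability is governed by the number of neuron directions per active sample, and the transition occurs at one. These are uniqueness results, and they do not provide an efficient algorithm. The method of Shen et al. (2026) is constructive where it applies, and it needs no genericity. In particular, exactly normalized datasets form a null set, which we address only in Proposition 4.5.

A KKT point with more nonzero neurons than samples on the margin is not a local minimizer. Indeed, the outputs of its neurons on those samples satisfy a linear relation, with coefficients $c_j$. Scaling neuron $j$ by $(1+tc_j)^{1/(\alpha+1)}$ preserves feasibility for small $|t|$ and makes the objective strictly concave in $t$. This applies both to the interpolation regime and to our regime $\mu>r$ when only active samples lie on the margin. For local minimizers, the relevant conclusions are therefore parts 1 and 2 of our theorems, together with Proposition 4.5.

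It remains open whether known norms give generic uniqueness at $\mu=r$, and whether regularity and the term $2h$ can be removed from Theorem 4.3.

## A Proofs for Identifiability

### A.1 Preliminaries and notation

We work over $\mathbb C$ with the bilinear form $u^\top v$, and write $p^{\circ k}$ for the entrywise power. A matrix is *generic* if its entries are algebraically independent over $\mathbb Q$. We use three standard facts.

- An isolated solution of a polynomial system is algebraic over the field generated by the coefficients.
- If a semialgebraic set defined over a field $F\subset\mathbb R$ contains a point of transcendence degree $t$ over $F$, its dimension is at least $t$.
- A derivation of a field of characteristic zero can be prescribed freely on a transcendence basis, and is determined by these values.

For $Z=(z_1,\dots,z_r)\in\mathbb C^{d\times r}$, put
$$f_Z(u)=\sum_i(z_i^\top u)^kz_i .$$
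A fixed point $u$ of $f_Z$ is *regular* if the symmetric matrix $B=I-Df_Z(u)$ is invertible. Euler's identity gives
$$Bu=(1-k)u.\tag{3}$$
Nonzero fixed points on the same line differ by a $(k-1)$-th root of unity. A *configuration* of length $s$ for $Z$ is a tuple $U=(u_1,\dots,u_s)$ of nonzero fixed points on distinct lines. We write $B_j=I-Df_Z(u_j)$.

Suppose that $Z^\top Z$ is invertible, with inverse $Q$. Then $p=Z^\top u$ and $u=Zp^{\circ k}$ give a bijection between the fixed points and the solutions of
$$p^{\circ k}=Qp.\tag{4}$$
This system has no solutions at infinity, so it has finitely many solutions.

The derivative of $(f_Z(u_j))_{j\le s}$ with respect to $Z$, in the direction $\Xi=(\xi_1,\dots,\xi_r)$, is
$$J_{Z,U}(\Xi)=(\nabla F(u_j))_{j\le s},\qquad F(u)=\sum_i(z_i^\top u)^k(\xi_i^\top u).\tag{5}$$

### A.2 From KKT points to fixed points

Given an explanation, choose complex roots $z_i=b_i^{1/\alpha}x_i$, so that $f=f_Z$. By (1), $\|W_j\|^2=\alpha a_j^2$. For each nonzero neuron, choose $\tau_j$ with $\tau_j^{k-1}=\alpha a_j$ and set $u_j=\tau_jW_j$. Then
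$$f_Z(u_j)=u_j,\qquad B_j=I-\alpha a_jDf(W_j),\qquad \alpha\,u_j^\top u_j=\tau_j^{2k}.$$
Keeping one neuron on each line gives a configuration $U$ of length $\mu$. The same $U$ serves for every explanation of $\theta$. The last identity shows that $\theta$ is algebraic over $\mathbb Q(U)$.

**Proof of Proposition 4.1.** The explanations of size $r$ form a semialgebraic set defined over $\mathbb Q(\theta)$, and so do the regular ones. The active inputs have transcendence degree $rd$. Whichever of these sets contains the true explanation therefore has dimension at least $rd-\operatorname{trdeg}\mathbb Q(\theta)$.

Since $\theta$ is algebraic over $\mathbb Q(U)$, we have $\operatorname{trdeg}\mathbb Q(\theta)\le\mu d$. In the regular case $U$ is algebraic over the entries of $\mathcal T$, so also $\operatorname{trdeg}\mathbb Q(\theta)\le\binom{d+\alpha-1}{\alpha}$. ∎

**Lemma A.1.** *Let the dataset be generic. If $r\le d$, or if the true explanation is regular, then its matrix $Z$ is generic.*

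*Proof.* If $r\le d$, the active inputs are real and linearly independent, so $Z^\top Z$ is invertible. In both cases the $u_j$ are thus isolated fixed points. Hence $U$ and $\theta$ are algebraic over $\mathbb Q(Z)$. By (2), $\Phi(\theta;z_i)=b_iy_i=\lambda_i$. So the $b_i$, and then the active inputs, are algebraic over $\mathbb Q(Z)$. This forces $\operatorname{trdeg}\mathbb Q(Z)=rd$. ∎

### A.3 Monodromy of the fixed points

In Sections A.3–A.5 we assume $r\ge d\ge2$. Let $\mathcal U$ be the set of $Z$ for which $f_Z$ has $k^d$ regular fixed points. By Bézout's inequality, $f_Z$ then has no other fixed points.

The set $\mathcal U$ is constructible over $\mathbb Q$ and open in the Euclidean topology, so it is Zariski open. It contains $Z_0=(e_1,\dots,e_d,0,\dots,0)$, for which $f_{Z_0}(u)=u^{\circ k}$. It therefore contains every generic $Z$. The lines spanned by nonzero fixed points form a finite covering of $\mathcal U$.

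**Lemma A.2.** *The monodromy group of this covering is the full symmetric group.*

*Proof.* It suffices to use loops with $z_{d+1}=\dots=z_r=0$, so take $r=d$ and $Z$ invertible. The map $Z\mapsto Q$ is a principal $O_d(\mathbb C)$-bundle over the invertible symmetric matrices. The loops of $Q$ that lift to loops of $Z$ form a subgroup of index at most two, which includes small loops near any invertible $Q$. It is therefore enough to show that the monodromy of (4) is 2-transitive and that one such small loop gives a transposition.

We use the following observation twice. Since $k^2\ne1$, scalars satisfy
$$t'^k=kt^{k-1}t'\ \text{ and }\ t^k=kt'^{k-1}t\quad\Longrightarrow\quad t=t'=0.\tag{6}$$

*Step 1: 2-transitivity.* Let $p,p'$ be linearly independent. There is a symmetric $Q$ for which both solve (4) if and only if
$$\psi(p,p'):=\sum_i(p_ip_i'^k-p_i^kp_i')=0.$$
These $Q$ then form an affine space of dimension $\binom{d-1}2$. By (6), the gradient of $\psi$ vanishes only at the origin. So $\psi$ defines a smooth, and hence irreducible, hypersurface in $\mathbb P^{2d-1}$.

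The triples $(Q,p,p')$ thus form an affine bundle over an irreducible variety. Every nonempty Zariski open subset of this bundle is connected, which gives 2-transitivity.

*Step 2: a double solution.* Write $D_p=k\operatorname{diag}(p^{\circ(k-1)})$, and take
$$p=(1,2,0,\dots,0),\qquad v=(2^k,-1,0,\dots,0).$$
Define $Q$ by $Qp=p^{\circ k}$, $Qv=D_pv$ and $Qe_i=e_i$ for $i>2$. We have $v^\top Qp=p^\top Qv=0$, while $p^\top Qp$ and $v^\top Qv$ are positive. So $Q$ is symmetric and invertible.

The kernel of $Q-D_p$ is spanned by $v$. Moreover $\sum_ip_i^{k-2}v_i^3=2^{3k}-2^{k-2}\ne0$, and the functional $\dot Q\mapsto v^\top\dot Qp$ is nonzero. Eliminate $d-1$ variables by the implicit function theorem and apply Weierstrass preparation. Near $(Q,p)$, system (4) becomes $t^2=\phi(Q)$ with $d\phi\neq0$. Let $\mathcal H$ be the smooth local hypersurface $\{\phi=0\}$. Along $\mathcal H$ we continue to write $p$ for the double solution and $v$ for its kernel vector.

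*Step 3: a transposition.* Suppose that every $Q\in\mathcal H$ has another singular solution $p'$, not parallel to $p$. It is nonzero because $Q$ is invertible. The singular solutions form an algebraic set that is finite over the space of $Q$, so $p'$ can be chosen holomorphically on an open part of $\mathcal H$.

Let $v'\ne0$ lie in the kernel of $Q-D_{p'}$. Differentiating (4) along $\mathcal H$ gives
$$v^\top\dot Qp=v'^\top\dot Qp'=0\qquad\text{for all }\dot Q\text{ tangent to }\mathcal H .$$
So the nonzero matrices $pv^\top+vp^\top$ and $p'v'^\top+v'p'^\top$ are proportional. Unique factorization of the associated quadratic forms gives $p'\parallel v$ and $v'\parallel p$. Thus $p'^{\circ k}=Qp'=D_pp'$ and $p^{\circ k}=Qp=D_{p'}p$, which contradicts (6).

At some $Q\in\mathcal H$, therefore, all solutions off the line through $p$ are simple. A small loop around $\mathcal H$ at this point exchanges two lines and fixes the others. ∎

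**Lemma A.3.** *Let $M(Z,U)$ be a matrix of polynomials over $\mathbb Q$. Suppose its rank is unchanged when the $u_j$ are multiplied by $(k-1)$-th roots of unity. If $M$ is injective for one $Z\in\mathcal U$ and one configuration of length $s$, then it is injective for every generic $Z$ and every configuration of length $s$.*

*Proof.* The pairs $(Z,U)$ form a finite unramified covering of $\mathcal U$. By Lemma A.2, the root-of-unity scalings permute its components transitively. The locus where $M$ is not injective is closed, invariant under these scalings and proper, so it contains no component. Its projection to $\mathcal U$ is then defined over $\mathbb Q$ and has dimension less than $rd$. Such a set contains no generic $Z$. ∎

### A.4 Two rank conditions

From now on, either $r=d$ and $h=0$, or $r,q,h$ are as in Theorem 4.3. Call real vectors $v_1,\dots,v_t$ *free* if an identity $\sum_i(v_i^\top u)^k\ell_i(u)\equiv0$ with linear forms $\ell_i$ forces all $\ell_i=0$. The coordinate vectors are free because $k\ge2$, and subfamilies of free families are free. We have
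$$V=(v_1,\dots,v_t)\text{ free}\quad\Longrightarrow\quad J_{V,V}\text{ injective}.\tag{7}$$
To see this, take a real $\Xi$ in the kernel of the real matrix $J_{V,V}$, and let $F$ be as in (5). The squared Frobenius norm of the symmetric tensor of $F$ is $\alpha^{-1}\sum_i\xi_i^\top\nabla F(v_i)=0$. So $F=0$, and hence $\Xi=0$.

**Lemma A.4.** *There are $r-d+2h$ subsets of $[d]$, called blocks, whose indicator vectors together with $e_1,\dots,e_d$ are free. Each coordinate lies in at most $h$ blocks, and coordinate $d$ lies in none.*

*Proof.* For $r=d$ no blocks are needed. Otherwise, define linear forms on $\mathbb Q^k$ by
$$L_\sigma(g)=g_\sigma\ \ (\sigma\le k),\qquad L_{k+1}(g)=\sum_ig_i,\qquad L_{k+2}(g)=\sum_i i\,g_i .$$
Any $k$ of them are independent. Let
$$\mathcal G=\{t\mathbf 1+(0,t_2,\dots,t_k):\ t,t_2,\dots,t_k\in\{0,\dots,q-1\}\}.$$
The number of pairs $(\sigma,L_\sigma(g))$ with $g\in\mathcal G$ is at most $2kq+2kq+k(k+1)q<2\alpha^2q\le d$. Use these pairs to label distinct coordinates in $[d-1]$, and set
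$$A_g=\{(\sigma,L_\sigma(g)):\sigma\le k+2\}.$$
Any $k$ elements of $A_g$ determine $g$.

Suppose that $\sum_i(e_i^\top u)^k\ell_i(u)+\sum_g(\mathbf 1_{A_g}^\top u)^k\ell_g(u)\equiv0$. Write $\ell_g[i]$ for the $i$-th coefficient of $\ell_g$, and put $\ell_g=0$ for $g\notin\mathcal G$. For each set $C$ of $k+1$ coordinates, the coefficient of the corresponding squarefree monomial gives
$$\sum_{i\in C}\ \sum_{g:\,C\setminus\{i\}\subset A_g}\ell_g[i]=0.\tag{8}$$
We show that $\ell_g[i]=0$ in each of three cases.

*Coordinates in $A_g$.* Taking $C\subset A_g$ shows that any $k+1$ of the $k+2$ coefficients $\ell_g[i]$, $i\in A_g$, sum to zero. So they all vanish.

*Unlabelled coordinates.* Take $C$ to consist of $i$ and $k$ elements of $A_g$. Then (8) reads $\ell_g[i]=0$.

*Labelled coordinates outside $A_g$.* Fix labels $(\sigma,c)\ne(\sigma,c')$. For a set $I$ of $k-1$ indices other than $\sigma$, define $v_I\in\mathbb Q^k$ by $L_\sigma(v_I)=c'-c$ and $L_\tau(v_I)=0$ for $\tau\in I$. For every $g\in\mathbb Q^k$ with $L_\sigma(g)=c$ we have
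$$\ell_g[\sigma,c']+\ell_{g+v_I}[\sigma,c]=0.$$
This is trivial if neither $g$ nor $g+v_I$ lies in $\mathcal G$. Otherwise it is (8) for $C=\{(\sigma,c),(\sigma,c')\}\cup\{(\tau,L_\tau(g)):\tau\in I\}$.

Two different sets $I,I'$ give $v_I\ne v_{I'}$, because any $k$ of the forms are independent. On the hyperplane $L_\sigma=c$, the function $g\mapsto\ell_g[\sigma,c']$ is thus invariant under the nonzero translation $v_I-v_{I'}$. It has finite support, so it vanishes.

Hence all $\ell_g=0$, and then all $\ell_i=0$.

Finally, fixing $t_2,\dots,t_k$ splits $\mathcal G$ into $q^{k-1}$ classes, each giving $q$ pairwise disjoint sets $A_g$. We have $h\le q^{k-1}$ and $r-d+2h\le hq$, so the blocks can be chosen from $h$ classes. ∎

Let $\mathcal E$ be the basis of the symmetric matrices formed by $E_{\beta\beta}=e_\beta e_\beta^\top$ and $E_{\beta\gamma}=e_\beta e_\gamma^\top+e_\gamma e_\beta^\top$ for $\beta\neq\gamma$.

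**Lemma A.5.** *Let $Z$ be generic, and let $U$ be any configuration of length $s$.*

1. *If $s=d$, the vectors $u_j$ are linearly independent.*
2. *If $s\ge r$, then $J_{Z,U}$ is injective.*
3. *If $s=r+1+2h$, the following linear system has only the zero solution. Its unknowns are symmetric matrices $\Delta_j$ and matrices $\Xi_E\in\mathbb C^{d\times r}$:*
$$\Delta_ju_j=0\quad(j\le s),\qquad J_{Z,U}(\Xi_E)=(B_j\Delta_jEu_j)_{j\le s}\quad(E\in\mathcal E).\tag{9}$$

*Proof.* Multiplying $u_j$ by a $(k-1)$-th root of unity $\zeta$ fixes $B_j$ and multiplies the $j$-th equations by $\zeta$. By Lemma A.3, one example suffices for each part.

Take $X=(e_1,\dots,e_d,x_{d+1},\dots,x_r)$, and obtain $Z_\varepsilon$ by multiplying its last $r-d$ columns by $\varepsilon$. Then $Z_\varepsilon\to Z_0$. Every nonzero $0/1$ vector $u$ is a regular fixed point for $Z_0$, with $B=I-k\operatorname{diag}(u)$, so it persists for small $\varepsilon$. For $\varepsilon\ne0$, the maps $J_{Z_\varepsilon,U}$ and $J_{X,U}$ differ only by a rescaling of the unknowns. Injectivity is an open condition. We may therefore check each claim with $0/1$ vectors $u_j$, these matrices $B_j$, and $J_{X,U}$ in place of $J_{Z,U}$.

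For part 1, take the coordinate vectors. For part 2 it is enough to treat $s=r$. Let $X=U$ consist of the coordinate vectors and $r-d$ block indicators, and apply (7).

For part 3, let $U$ consist of $u_\beta=e_\beta$ for $\beta\le d$, all the block indicators, and $u_s=\mathbf 1$.

*Step 1: reduction to two samples.* Fix $\beta,\gamma$, possibly equal. Form the map (5) using only the samples $i\notin\{\beta,\gamma\}$ and only the $u_j$ that vanish in coordinates $\beta$ and $\gamma$. At least $r-d$ blocks avoid both coordinates. By (7), this map is injective when $x_{d+1},\dots,x_r$ are indicators of such blocks. Injectivity is a Zariski open condition, so we can fix one $X$ for which it holds for all $\beta,\gamma$.

Now consider a solution of (9), and let $E=E_{\beta\gamma}$. At the $u_j$ just described we have $Eu_j=0$. The terms $i=\beta,\gamma$ of $F$ also have zero gradient there, since $k\ge2$. So all columns of $\Xi_E$ other than $\beta$ and $\gamma$ vanish.

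*Step 2: diagonal $E$.* Here $F=(e_\beta^\top u)^k\xi^\top u$. The equation at $e_\beta$ reads $\xi+k\xi_\beta e_\beta=B_\beta\Delta_\beta e_\beta=0$, so $\xi=0$. The equation at $\mathbf 1$ then gives $\Delta_se_\beta=0$. This holds for every $\beta$, so $\Delta_s=0$.

*Step 3: off-diagonal $E$.* Here $F=(e_\beta^\top u)^k\xi^\top u+(e_\gamma^\top u)^k\eta^\top u$. Row $\beta$ of $\Delta_\beta$ is zero, so $B_\beta\Delta_\beta=\Delta_\beta$. The equation at $e_\beta$ is thus $\xi+k\xi_\beta e_\beta=\Delta_\beta e_\gamma$. It gives $\xi_\beta=0$ and $\xi=\Delta_\beta e_\gamma$. In the same way, $\eta_\gamma=0$ and $\eta=\Delta_\gamma e_\beta$. The equation at $\mathbf 1$ is
$$\xi+\eta+k(\mathbf 1^\top\xi)e_\beta+k(\mathbf 1^\top\eta)e_\gamma=0.\tag{10}$$
For distinct indices, put $t_{\beta\gamma\delta}=(\Delta_\beta)_{\gamma\delta}$. This is symmetric in its last two indices. By coordinate $\delta$ of (10), it is antisymmetric in its first two. Hence
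$$t_{\beta\gamma\delta}=-t_{\gamma\delta\beta}=t_{\delta\beta\gamma}=-t_{\beta\gamma\delta},$$
so it vanishes. Only $\xi_\gamma$ and $\eta_\beta$ remain, and (10) gives $\eta_\beta+k\xi_\gamma=\xi_\gamma+k\eta_\beta=0$. Since $k^2\ne1$, both are zero.

Thus every $\Xi_E=0$, and so $B_j\Delta_jEu_j=0$ for all $j$ and $E$. The matrix $B_j$ is invertible and the vectors $Eu_j$ span $\mathbb C^d$. Therefore $\Delta_j=0$. ∎

### A.5 From the rank conditions to uniqueness

We use two known results on decompositions into $\alpha$-th powers over $\mathbb C$, for $\alpha\ge3$.

- Two decompositions of the same tensor, each with linearly independent vectors, have the same terms. This is Jennrich's theorem (Harshman, 1970).
- A general tensor of rank $r<\binom{d+\alpha-1}\alpha/d$ has a unique decomposition with $r$ terms, unless $(\alpha,d,r)$ is $(6,3,9)$, $(4,4,8)$ or $(3,6,9)$ (Chiantini et al., 2017).

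The second result covers the range of Theorem 4.3, since there $d\ge54$ and
$$r<2\alpha^2(q+1)+q^k<4\alpha^2q^k\le(d/\alpha)^k\le\frac{d^k}{\alpha!}\le\frac1d\binom{d+\alpha-1}\alpha .$$
The set where uniqueness fails is constructible over $\mathbb Q$, so it contains no generic $Z$.

**Lemma A.6.** *Let $Z$ be generic, with a configuration $U$ of length $s\ge r$. Consider the matrices $Z'\in\mathbb C^{d\times r}$ for which every $u_j$ is an isolated fixed point of $f_{Z'}$. There are finitely many, and all are generic. If $s\ge r+1+2h$, each satisfies $z_i'^{\otimes\alpha}=z_i^{\otimes\alpha}$ for all $i$ after reordering.*

*Proof.* *Step 1: finiteness.* By Lemma A.5(2), $Z$ is an isolated solution of the equations $f_Z(u_j)=u_j$. So $Z$ is algebraic over $\mathbb Q(U)$. In turn $U$ is algebraic over $\mathbb Q(Z')$, so $Z'$ is generic. Lemma A.5(2) now applies to $Z'$, which is therefore an isolated solution of the same equations. There are finitely many isolated solutions.

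Let $\mathbb F$ be the algebraic closure of $\mathbb Q(U)$ in $\mathbb C$. We have shown that the entries of $Z$ form a transcendence basis of $\mathbb F$, and so do the entries of $Z'$. Both matrices lie in $\mathcal U$, so $B_j$ and $B_j'=I-Df_{Z'}(u_j)$ are invertible.

*Step 2: two families of derivations agree.* We may assume $s=r+1+2h$, since Step 1 also applies to the shortened configuration. Applying any derivation $\partial$ of $\mathbb F$ to $f_Z(u_j)=u_j$ gives
$$J_{Z,U}(\partial Z)=(B_j\,\partial u_j)_j .\tag{11}$$
For $E\in\mathcal E$, define derivations by $\partial_EZ=EZ$ and $\partial_E'Z'=EZ'$. The $j$-th component of $J_{Z,U}(EZ)$ is $Ef_Z(u_j)+Df_Z(u_j)Eu_j=(2I-B_j)Eu_j$. The same computation applies to $Z'$, so
$$\partial_Eu_j=(2B_j^{-1}-I)Eu_j,\qquad \partial_E'u_j=(2B_j'^{-1}-I)Eu_j .\tag{12}$$
Put $\Delta_j=2(B_j'^{-1}-B_j^{-1})$. It is symmetric, and $\Delta_ju_j=0$ by (3). Equation (11) for $\partial=\partial'_E-\partial_E$ shows that the $\Delta_j$ and $\Xi_E=(\partial_E'-\partial_E)Z$ solve (9). By Lemma A.5(3), $\Xi_E=0$. Hence $\partial_E'=\partial_E$, and in particular $\partial_EZ'=EZ'$.

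*Step 3: the tensors agree.* For $1\le t\le\alpha$, let
$$R_t=\sum_i(z_i^\top u_1)^{\alpha-t}z_i^{\otimes t}-\sum_i(z_i'^\top u_1)^{\alpha-t}z_i'^{\otimes t}.$$
We have $R_1=f_Z(u_1)-f_{Z'}(u_1)=0$. By Step 2 and (12), every column $z$ of $Z$ or $Z'$ satisfies
$$\partial_Ez=Ez,\qquad \partial_E(z^\top u_1)=2z^\top B_1^{-1}Eu_1 .$$
Suppose $R_t=0$ with $t<\alpha$, and apply $\partial_E$. Differentiating the tensor factors applies $E$ to each slot of $R_t$, which gives zero. The remaining terms give
$$2(\alpha-t)\,R_{t+1}(B_1^{-1}Eu_1,\cdot,\dots,\cdot)=0 .$$
The vectors $B_1^{-1}Eu_1$ span $\mathbb C^d$, so $R_{t+1}=0$. By induction $R_\alpha=0$, that is, $\sum_iz_i^{\otimes\alpha}=\sum_iz_i'^{\otimes\alpha}$. The two quoted results finish the proof, for $r=d$ and $r>d$ respectively. ∎

### A.6 Proof of Theorems 4.2 and 4.3

Part 1 of each theorem follows from Proposition 4.1. So assume $\mu\ge r$. Let $Z$ come from the true explanation, which makes it generic by Lemma A.1. Let $Z'$ come from an explanation of size at most $r$, padded with zero columns. Both matrices have the configuration $U$ of Section A.2.

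*The setting of Theorem 4.3.* The second explanation is regular, so the $u_j$ are isolated fixed points of $f_{Z'}$. Lemma A.6 applies directly.

*The setting of Theorem 4.2.* If $r=1$, then $\mu=1$. The neurons fix the line of the sample, (2) fixes its scale and label, and (1) fixes its multiplier.

Let $2\le r\le d$. There is a generic $Y\in\mathbb C^{r\times r}$ with $Y^\top Y=Z^\top Z$. Indeed, for any generic $Y_0\in\mathbb C^{r\times r}$, both $Y_0^\top Y_0$ and $Z^\top Z$ have algebraically independent upper-triangular entries. Some automorphism of $\mathbb C$ sends the first to the second, and we let $Y$ be the image of $Y_0$.

The matrix $O=ZY^{-1}$ satisfies $O^\top O=I$ and $f_Z(Ov)=Of_Y(v)$. Fixed points of $f_Z$ lie in the range of $O$, so $U=OV$ for a configuration $V$ of $Y$. By Lemma A.5(1) in dimension $r$, the $u_j$ span the range of $O$. They also lie in the span of the $r$ columns of $Z'$. Hence $Z'=OY'$ with $Y'$ invertible. By (4), $f_{Y'}$ has finitely many fixed points, so Lemma A.6 applies to $Y$, $Y'$ and $V$.

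*Conclusion.* In both settings there are finitely many possible $Z'$, and none has a zero column. Under the hypothesis of part 3, they all have the same terms $z_i^{\otimes\alpha}=b_ix_i^{\otimes\alpha}$.

It remains to see that a term determines its triple. Suppose $bx^{\otimes\alpha}=b'x'^{\otimes\alpha}\ne0$, so that $x'=tx$ with $t$ real. By (2), $y'=t^\alpha y$, and so $t=\pm1$. Then $b=t^\alpha b'$ gives $\lambda'=\lambda$. This is the symmetry described in Section 3. ∎

## B Proofs for Sharpness

### B.1 Constructing KKT points

Take real inputs $x_i$, weights $b_i>0$, and real regular fixed points $u_j\neq0$ of $f$ on distinct lines. Put
$$t_j=(\alpha\|u_j\|^2)^{-1/(2k)},\qquad W_j=t_ju_j,\qquad a_j=t_j\|u_j\|/\sqrt\alpha .$$
These neurons satisfy (1). If neuron $j$ is used $n_j\ge1$ times, then
$$\Phi(x)=\sum_j\omega_j(u_j^\top x)^\alpha,\qquad\omega_j=n_j\,\alpha^{-1-1/k}\|u_j\|^{-2/k}.$$
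Suppose all $\Phi(x_i)>0$. We then have a KKT point for the inputs $\Phi(x_i)^{-1/\alpha}x_i$, with labels $+1$ and multipliers $b_i\Phi(x_i)$.

The $u_j$ depend smoothly on the inputs and weights. If the matrix $M=(\partial\Phi(x_i)/\partial b_l)_{i,l}$ is invertible, the implicit function theorem solves (2) for the weights on a neighbourhood of this dataset. From $\partial u_j/\partial b_l=(u_j^\top x_l)^kB_j^{-1}x_l$ and (3), we get
$$M_{il}=\sum_j\omega_j(u_j^\top x_i)^k(u_j^\top x_l)^k\Big[\alpha\,x_i^\top B_j^{-1}x_l+\frac{2\,(u_j^\top x_i)(u_j^\top x_l)}{k(k-1)\|u_j\|^2}\Big].\tag{13}$$

**Proof of Proposition 4.4.** Let $r\le d$. Take $x_i=e_i$ and $b_i=1$, and let the $u_j$ be the indicators of $\mu$ distinct nonempty sets that cover $[r]$. The term of (13) for a set $A$ is supported on $A\times A$. There it equals
$$-\frac{\omega_j}{k-1}\Big(\alpha I-\frac{2}{k|A|}\mathbf 1\mathbf 1^\top\Big),$$
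which is negative definite. So $M$ is negative definite, and we may take all $n_j=1$.

Now let $r>d$, and choose blocks $A_{d+1},\dots,A_r$ from Lemma A.4. For $i\le d$, take $x_i=e_i$ and $b_i=1$. For $i>d$, take $x_i=\mathbf 1_{A_i}+Re_d$ with $R>0$, and for the moment $b_i=0$. Use $\mu$ distinct nonzero $0/1$ vectors, including the coordinate vectors and these block indicators.

We claim that for large $R$, $\det M$ is a nonzero polynomial in the $\omega_j$. Give weight $1$ to the blocks and to $e_1,\dots,e_{d-1}$, weight $\delta$ to $e_d$, and weight $0$ to the rest. At $\delta=0$, row and column $d$ of $M$ vanish. The remaining matrix is $M_0+\alpha R^2\operatorname{diag}(0,\Gamma)$, where $M_0$ does not depend on $R$ and
$$\Gamma_{il}=\sum_j\omega_j(u_j^\top\mathbf 1_{A_i})^k(u_j^\top\mathbf 1_{A_l})^k\qquad(i,l>d).$$
The matrix $\Gamma$ is positive definite, because the tensors $\mathbf 1_{A_i}^{\otimes k}$ are independent and the $\mathbf 1_{A_i}$ are among the $u_j$. The leading $(d-1)\times(d-1)$ block of $M_0$ is negative definite by the first case. So the remaining matrix is invertible for large $R$. Also $\partial M_{dd}/\partial\delta\ne0$, so $\det M$ has a nonzero term linear in $\delta$. This proves the claim.

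Hence $\det M\ne0$ for some positive integers $n_j$. All vectors are nonnegative and the coordinate vectors are among the $u_j$, so $\Phi(x_i)>0$. Both properties persist when the zero weights $b_i$ are made small and positive. ∎

**A non-generic example.** Let $3\le r\le d$ and $x_i=e_i$, with $b_1=b_2$ and $b_3=\dots=b_r$. Use one neuron along $e_1+e_2$, and one along $\mathbf 1_A$ for each nonempty $A\subset\{3,\dots,r\}$. On each of the two groups of samples, $\Phi(e_i)$ is a common positive constant times a nonzero power of the common weight. So the two weights can be chosen to satisfy (2).

This KKT point has $\mu=2^{r-2}$. Replacing $e_1$ and $e_2$ by the single sample $(e_1+e_2)/2$, with multiplier $2b_1$, gives another explanation.

### B.2 Proof of Proposition 4.5

At $X_0=(e_1,\dots,e_r)$, use one neuron along each $e_j$. Choose a common weight $b_0>0$ such that $\Phi(x)=\sum_{j\le r}(e_j^\top x)^\alpha$. The matrix $M$ is diagonal and invertible, so this KKT point continues smoothly to $\theta(X)$ for $X$ near $X_0$.

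At $X_0$, the tangent space of the constraints is given by $\dot a_j=-\sqrt\alpha\,e_j^\top\dot W_j$. On this space the Hessian of the Lagrangian equals
$$\sum_j\big(\|\dot W_j\|^2+(2\alpha+1)(e_j^\top\dot W_j)^2\big),$$
which is positive definite. This persists near $X_0$, so $\theta(X)$ is a strict local minimizer.

*Part 1.* Let $\alpha$ be even. At $X_0$, replace the first two columns of $Z=b_0^{1/\alpha}X_0$ by $(b_0/2)^{1/\alpha}(e_1\pm e_2)$. The resulting matrix $Z'$ satisfies $f_{Z'}(e_j)=f_Z(e_j)$ for $j\le r$.

Let $P$ and $\dot P$ be the first $r$ rows of $Z'$ and of a perturbation $\dot Z$. The kernel of $J_{Z',U}$ is given by
$$\dot Z(P^{\circ k})^\top+kZ'(P^{\circ(k-1)}\circ\dot P)^\top=0.$$
The matrix $P$ is block diagonal and $P^{\circ k}$ is invertible. So the entries of $\dot Z$ outside the diagonal blocks vanish, as do those in the $1\times1$ blocks. On the $2\times2$ block $P_1$, the equation becomes $C+kC^\top=0$ with $C=\dot P_1P_1^\top$. This forces $\dot P_1=0$.

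Thus $J_{Z',U}$ is invertible, and $Z'$ continues to a real solution for $X$ near $X_0$. Since $\Phi(z_i')>0$, rescaling its columns as in Section B.1 gives a second explanation.

*Part 2.* Suppose that a sequence of unit-norm datasets tends to $X_0$, and that each has a second unit-norm explanation of size at most $r$. Pairing the stationarity equations with $\theta$ gives $(\alpha+1)\sum_i\lambda_i'=\|\theta\|^2$. So these explanations are bounded, and a subsequence converges.

Each limiting sample is a unit vector with $|\sum_{j\le r}(e_j^\top x)^\alpha|=1$. It is therefore some $\pm e_j$, and by the sign symmetry we may take it to be $e_j$. By (1), the limiting multipliers at each $e_j$ sum to $b_0$. There are at most $r$ samples, so each $e_j$ occurs exactly once.

After reordering, the matrices of both explanations thus converge to $b_0^{1/\alpha}X_0$. The map $J$ is invertible there by (7). By the uniqueness part of the implicit function theorem, the two explanations eventually coincide, which is a contradiction. ∎
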